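# THE INFORMATION IN A ROBBINS-MONRO EXPERIMENT WITH HARMONIC COEFFICIENTS

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Suppose that at any level $x$ one can observe a response $Y(x)$ whose mean $M(x)$ is unknown, and that the root $\theta$ of $M(x)=0$ is wanted. (A target other than $0$ is subtracted from the responses.) The process of Robbins and Monro [1], with harmonic coefficients, starts from a fixed level $X_1$ and continues by the rule

$$X_{n+1}=X_n-\frac cn\,Y_n, \tag{1.1}$$

where $Y_n$ is the response at $X_n$. Let $\beta=M'(\theta)>0$, let $\sigma^2$ be the variance of $Y(\theta)$, and put $a=c\beta$. There are two cases.

(i) The case $a>1/2$. Chung [2], and for bounded $M$ Hodges and Lehmann [3], showed under regularity conditions that $\sqrt n(X_n-\theta)$ has a normal limit with variance $\sigma^2c^2/(2a-1)$. The least value of this variance is $\sigma^2/\beta^2$.

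(ii) The case $a\le1/2$. A statistician who has to guess $\beta$ cannot be sure of avoiding this case. Hodges and Lehmann studied it by replacing $M$ with a straight line, and left open how far the replacement can be trusted. For smooth $M$ it is now known [4] that the error has order $(\log n/n)^{1/2}$ when $a=1/2$, and that $n^a(X_n-\theta)$ converges when $a<1/2$; see also [5]. If the slope is overestimated tenfold, the error thus decreases like $n^{-1/10}$.

The usual remedies change the experiment, either by estimating $\beta$ along the way [6], [7] or by combining larger coefficients with averaging [8]. They do not tell us what has been lost once (1.1) has been run with too small a value of $c$. The closest work on that question is by Wei [9]. For exactly linear $M$, he found that the root of the least squares line has error of order $n^{-1/2}$, its variance being inflated by the factor $(1-a)^2/a^2$ when $a<1/2$. Frees and Ruppert [10] studied the fitted line for nonlinear $M$. Difficulties in the likelihood theory of the design are discussed in [11].

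Our main purpose is to find how much information about $\theta$ the experiment contains when the form of $M$ is unknown. Assume that $X_n\to\theta$, and that $M$ has a Taylor expansion at $\theta$ with remainder $O(|x-\theta|^s)$ for some $s>\max(1,1/(2a))$. Assume also that the responses have bounded third moments near $\theta$, and a variance which is continuous and positive at $\theta$. Put

$$e=\prod_{1\le j<1/(2a)}\left(\frac{ja}{1-ja}\right)^2, \tag{1.2}$$

an empty product being $1$. We show that a root of a polynomial fitted by least squares is asymptotically normal, with mean $\theta$ and variance $\sigma^2/(n\beta^2e)$. The degree can be chosen from the data, so that nothing need be known about $\beta$. If in addition $M$ is continuously differentiable near $\theta$ and the responses belong to an exponential family, as quantal responses do, then no estimate does better in the local asymptotic minimax sense.

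For infinitely differentiable $M$, therefore, no choice of $c$ destroys the rate $n^{-1/2}$, and (1.2) is the efficiency of the experiment. The linear approximation sees only the first factor. It gives the right efficiency precisely when $a\ge1/4$.

We give the proofs for levels and responses in $R^d$. The efficiency is again a single number, a product over sums of eigenvalues of $cM'(\theta)$. When $d>1$ this exact result excludes a null set of slope matrices. For those we prove only that the rate $n^{-1/2}$ is attainable.

All our limits are taken with $c$ and $d$ fixed. They concern the variance of the limit law, in the sense of section 3 of [3], and we assert nothing about convergence of moments.

Section 2 describes the behavior of polynomials along the path. The estimate is treated in section 3, the lower bound in section 4, and the exceptional matrices in section 5. In section 6 we return to the linear approximation.

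## 2. Polynomials along the path

Given the past $\mathcal F_n$, which determines $X_n$, the response $Y_n$ is distributed as $Y(X_n)$. We make the following assumptions.

(I) $X_n\to\theta$ with probability one.

(II) $M(x)=P(x)+O(|x-\theta|^s)$ near $\theta$, where $P$ is a polynomial map with $P(\theta)=0$. With $H=P'(\theta)$, the eigenvalues $\lambda_1,\dots,\lambda_d$ of $cH$ satisfy $a=\min_i\operatorname{Re}\lambda_i>0$, and $s>\max(1,1/(2a))$.

(III) $E|Y(x)|^3$ is bounded near $\theta$. The covariance matrix $V(x)$ of $Y(x)$ is continuous at $\theta$, and $V=V(\theta)$ is nonsingular.

For $d=1$, sufficient conditions for (I) were given by Blum [12]. They hold for every quantal response curve which is a distribution function with positive slope at $\theta$.

By an *exponent* we mean a sum $\mu=j_1\lambda_1+\dots+j_d\lambda_d$ with nonnegative integers $j_i$, not all zero. We call it *slow* if $\operatorname{Re}\mu<1/2$. Except in section 5 we also assume:

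(IV) Either $d=1$, or else no exponent has real part $1/2$ and each slow exponent arises from only one $(j_1,\dots,j_d)$.

This holds for almost every $H$. Indeed, a coincidence of exponents confines $H$ to a proper algebraic set, and a real part $1/2$ occurs at only countably many multiples of a given $H$.

Let $\Lambda$ be the finite set of slow exponents, and define

$$e=\prod_{\mu\in\Lambda}\left|\frac{\mu}{1-\mu}\right|^2. \tag{2.1}$$

For $d=1$ this is (1.2).

Call an integer $p\ge1$ *admissible* if $(p+1)a>1/2$, and fix such a $p$. On decreasing $s$ and truncating $P$, we may suppose that $s\le p+1$ and $\deg P\le p$. In all proofs we take $\theta=0$. The symbols $O$ and $o$ refer to statements holding with probability one, with constants that may be random.

As in [3], we confine attention to a neighborhood of the root. For a small $\delta>0$ let

$$\varepsilon_k=[Y_k-M(X_k)]\,1\{|X_k|\le\delta\}.$$

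These are martingale differences with bounded conditional third moments, and their conditional covariances tend to $V$. By (I), the indicator equals $1$ for all large $k$.

We use the martingale central limit theorem in the following form [14]. If the summed conditional covariances of an array converge in probability, and its summed conditional third absolute moments tend to $0$ in probability, then the row sums have the corresponding normal limit. For a fixed filtration the limiting covariance may be random, and the convergence is joint with any fixed random variable. We also use the fact that a martingale sum is $O_p(1)$, or $o_p(1)$, whenever its summed conditional variances are.

**Lemma 1.** *Let $z_{k+1}=(I-B_k/k)z_k+\zeta_k$, where $B_k\to B$ and all eigenvalues of $B$ have real part greater than $\gamma>0$. If $\sum k^\gamma\zeta_k$ converges, then $z_k=O(k^{-\gamma})$.*

*Proof.* Summation by parts gives $T_k=\sum_{j\ge k}\zeta_j=O(k^{-\gamma})$. The vectors $z_k'=z_k+T_k$ satisfy $z'_{k+1}=(I-B_k/k)z'_k+B_kT_k/k$. In a suitable Euclidean norm, $\|I-B_k/k\|\le1-\gamma'/k$ for some $\gamma'>\gamma$ and all large $k$. Thus $|z'_{k+1}|\le(1-\gamma'/k)|z'_k|+Ck^{-1-\gamma}$, and the result follows by induction. ∎

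We can write $M(X_k)=H_kX_k$ with $H_k\to H$. Hence the lemma gives

$$X_k=O(k^{-\gamma})\qquad\text{for every }\gamma<\min(a,1/2). \tag{2.2}$$

Fix such a $\gamma$ with $s\gamma>1/2$. Then

$$Y_k=P(X_k)+\varepsilon_k+r_k,\qquad r_k=O(k^{-s\gamma}),\qquad \sum|r_k|^2<\infty . \tag{2.3}$$

The process becomes nearly linear if the monomials in $X_k$ are regarded as additional coordinates. For differential equations this device is due to Carleman [13]. Let $\mathcal P$ be the space of complex polynomials of degree at most $p$ which vanish at $0$. Let $\mathcal P_2$ be the subspace of those without linear terms. For $f\in\mathcal P$, let $Lf$ be $cP\cdot\nabla f$ with all terms of degree above $p$ deleted. Taylor's formula gives

$$f(X_{k+1})=f(X_k)-\frac1k(Lf)(X_k)-\frac ck\nabla f(X_k)\cdot\varepsilon_k+\rho_k, \tag{2.4}$$

with $\rho_k=O(k^{-1-s\gamma})+O(k^{-2}(1+|\varepsilon_k|^2))$. Consequently, for all small $\eta>0$,

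$$\sum k^{1/2+\eta}|\rho_k|<\infty . \tag{2.5}$$

The operator $L$ does not lower degrees, and the part of it which preserves degree is $(cHx)\cdot\nabla$. Putting $H$ in triangular form, we see that the eigenvalues of $L$ are the exponents with $j_1+\dots+j_d\le p$. Since $p$ is admissible, they include all exponents with real part at most $1/2$. The subspace $\mathcal P_2$ is invariant, and the eigenvalues on $\mathcal P/\mathcal P_2$ are the $\lambda_i$.

**Lemma 2.** *Under (I)–(IV), $\mathcal P$ has a basis consisting of polynomials $f_\mu$, $\mu\in\Lambda$, with $f_{\bar\mu}=\bar f_\mu$, and of the components of two real vectors of polynomials $g$ and $h$, possibly empty, with the following properties.*

(a) *With probability one, $k^\mu f_\mu(X_k)\to W_\mu$ and $W_\mu\ne0$.*

(b) *$\nabla h(0)=0$, and $\sum|h(X_k)|^2<\infty$ with probability one.*

(c) *For certain constants $\omega_n\to\infty$, the matrix $\omega_n^{-2}\sum_{k\le n}g(X_k)g(X_k)^T$ converges in law to an almost surely nonsingular matrix, and*

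$$\sum_{k\le n}k^{-x}|g(X_k)|=o_p(n^{1/2-x}\omega_n)\qquad(0\le x<1/2). \tag{2.6}$$

*Proof of* (a). First let $\mu=\lambda_i$ be slow. By (IV) it is a simple eigenvalue of $L$. Since it occurs on $\mathcal P/\mathcal P_2$, its eigenvector $f=f_\mu$ has $\nabla f(0)\ne0$. We choose these eigenvectors compatibly with conjugation.

Let $\pi_k=\prod_{j<k}(1-\mu/j)^{-1}$, which is asymptotic to a nonzero multiple of $k^\mu$, and let $N_k=\pi_kf(X_k)$. By (2.4),

$$N_{k+1}-N_k=-\frac ck\pi_{k+1}\nabla f(X_k)\cdot\varepsilon_k+\pi_{k+1}\rho_k . \tag{2.7}$$

Since $\sum k^{2\operatorname{Re}\mu-2}<\infty$, and by (2.5), $N_k$ tends to a limit $N_\infty$.

To see that $N_\infty\ne0$, consider $U_n=n^{1/2-\mu}(N_\infty-N_n)$. By (2.5), the terms $\rho_k$ contribute $o(1)$ to it. By the central limit theorem, $U_n$ tends in law to a centered normal variable in the plane. Its mean square is a positive multiple of $\nabla f(0)^TV\overline{\nabla f(0)}>0$. Let $\ell$ denote the real or the imaginary part, chosen so that $\ell(U_n)$ has a nondegenerate limit.

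The same limit holds conditionally on any events $A_n\in\mathcal F_n$ whose probabilities are bounded away from $0$. Indeed, such conditioning preserves the martingale property of the terms with $k\ge n$, their conditional moments, and convergence in probability.

Suppose that $E=\{N_\infty=0\}$ has positive probability. Choose $E_n\in\mathcal F_n$ with $\Pr(E_n\triangle E)\to0$. Let $A_n$ be the more probable of the two events

$$E_n\cap\{\ell(n^{1/2-\mu}N_n)\ge0\},\qquad E_n\cap\{\ell(n^{1/2-\mu}N_n)\le0\}.$$

On $E$ we have $U_n=-n^{1/2-\mu}N_n$. Given $A_n$, therefore, $\ell(U_n)$ lies on a prescribed side of $0$ with probability tending to $1$. The normal limit makes this probability tend to $1/2$, a contradiction.

For a general slow exponent $\mu=\sum j_i\lambda_i$, let $f_\mu$ be $\prod f_{\lambda_i}^{j_i}$ with the terms of degree above $p$ deleted. Its lowest term does not vanish, and $Lf_\mu=\mu f_\mu$ by the product rule. The deleted terms are $O(|X_k|^{p+1})=o(k^{-1/2})$ along the path. Hence (a) holds with $W_\mu=\prod W_{\lambda_i}^{j_i}$. The $f_\mu$ form a basis of the spectral subspace belonging to $\Lambda$.

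*Proof of* (b). Let $h$ be a real basis of the intersection of $\mathcal P_2$ with the spectral subspace for $\operatorname{Re}\mu>1/2$. This intersection is invariant under $L$. Since $\nabla h(X_k)=O(k^{-\gamma})$, the series $\sum k^{\eta-1/2}\nabla h(X_k)\varepsilon_k$ converges for $\eta<\gamma$. By (2.4), (2.5) and lemma 1,

$$h(X_k)=O(k^{-1/2-\eta}) \tag{2.8}$$

for small $\eta>0$.

*Proof of* (c). Let $g$ complete $h$ to a real basis of the spectral subspace for $\operatorname{Re}\mu\ge1/2$. By (IV) there are three possibilities.

*No exponent has real part $1/2$.* Then $Lg=Bg+B'h$, where the eigenvalues of $B$ have real parts above $1/2$. The matrix $D=\nabla g(0)$ has independent rows, by the definition of $h$. Put $y_1=0$ and

$$y_{k+1}=(I-B/k)y_k-\frac ck D\varepsilon_k .$$

By (2.4), (2.5), (2.8) and lemma 1, we have $g(X_k)-y_k=O(k^{-1/2-\eta/2})$ for small $\eta$. It therefore suffices to treat $y_k$.

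The norm used in lemma 1 shows that $E|y_k|^2\le C/k$. This gives (2.6) with $\omega_n^2=\log n$. Now expand $ky_{k+1}y_{k+1}^T-(k-1)y_ky_k^T$ and sum over $k\le n$. The cross terms form a martingale of size $O_p(\sqrt{\log n})$, and $\sum_{k\le n}\varepsilon_k\varepsilon_k^T/k=V\log n+o(\log n)$. For $G_n=\sum_{k\le n}y_ky_k^T$ we obtain

$$(B-\tfrac12I)G_n+G_n(B-\tfrac12I)^T=c^2DVD^T\log n+o_p(\log n).$$

Thus $G_n/\log n$ tends in probability to the solution of a Lyapunov equation, which is positive definite.

*$d=1$ and $ja=1/2$ for some $j\ge2$.* Take for $g$ the truncation of $f_a^{\,j}$. As in (a), $k^{1/2}g(X_k)\to W_a^j\ne0$. So (c) holds with $\omega_n^2=\log n$.

*$d=1$ and $a=1/2$.* Take for $g$ the eigenvector belonging to $1/2$; then $g'(0)\ne0$. Formula (2.7) shows that $\pi_kg(X_k)$ is a martingale plus a convergent sequence. The increments of the martingale have conditional variances asymptotic to $C/k$, with $C>0$, and bounded by a constant multiple of $1/k$. By the functional central limit theorem [14], its value at time $\lfloor n^t\rfloor$, divided by $\sqrt{\log n}$, converges as a process in $t\in[0,1]$ to a Brownian motion. Hence $(\log n)^{-2}\sum_{k\le n}g(X_k)^2$ converges in law to a positive multiple of the integral of a squared Brownian motion. The left side of (2.6) is $O_p(n^{1/2-x}\sqrt{\log n})$. So (c) holds with $\omega_n=\log n$. ∎

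## 3. Estimation by least squares

Let $\hat P_n$ be the polynomial map $Q$ of degree at most $p$ which minimizes

$$\sum_{k\le n}|Y_k-Q(X_k)|^2+\|Q\|_0^2, \tag{3.1}$$

where $\|Q\|_0^2$ is the sum of the squared coefficients. This last term makes the fit unique, and any fixed positive multiple of it would serve. Let $\hat\theta_n$ be a real zero of $\hat P_n$ nearest to $X_{n+1}$. If there is no zero, put $\hat\theta_n=X_{n+1}$.

When no lower bound for $a$ is known, we use the degree

$$p_n=\left\lceil\frac{\log n}{\bigl|\log|X_n-X_{\lfloor n/2\rfloor}|\bigr|}\right\rceil, \tag{3.2}$$

with $p_n=1$ if this expression is zero or undefined.

**Theorem 1.** *Assume (I)–(IV). For any admissible degree $p$, and also for the degree (3.2),*

$$\sqrt n(\hat\theta_n-\theta)\to N\!\left(0,\;e^{-1}H^{-1}VH^{-T}\right)\quad\text{in law}. \tag{3.3}$$

*Proof.* Fix an admissible $p$. For scalar polynomials put

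$$\langle\varphi,\psi\rangle=\sum_{k\le n}\varphi(X_k)\overline{\psi(X_k)}+(\varphi,\psi)_0,$$

and let $\|\cdot\|$ be the associated norm. By (2.3), the normal equations for $R=\hat P_n-P$ are

$$\langle R,\psi\rangle=\sum_{k\le n}(\varepsilon_k+r_k)\overline{\psi(X_k)}-(P,\psi)_0\qquad(\deg\psi\le p). \tag{3.4}$$

Let $\Lambda_0=\Lambda\cup\{0\}$, with $f_0=1$ and $W_0=1$. We solve (3.4) in the basis formed by

$$u_\mu=n^{\mu-1/2}f_\mu\quad(\mu\in\Lambda_0),\qquad g/\omega_n,\qquad h .$$

*The matrix of the equations.* By lemma 2(a),

$$\langle u_\mu,u_\nu\rangle\to J_{\mu\nu}=W_\mu\overline{W_\nu}\int_0^1t^{-\mu-\bar\nu}\,dt . \tag{3.5}$$

The matrix $J$ is nonsingular, since the exponents are distinct and no $W_\mu$ vanishes.

With $x=\operatorname{Re}\mu$ we have $|u_\mu(X_k)|\le Cn^{x-1/2}k^{-x}$. Thus the sequence $(u_\mu(X_k))_{k\le n}$ has a bounded sum of squares and tends uniformly to $0$. Its inner product with any square summable sequence therefore tends to $0$. This applies to $h(X_k)$ and to $r_k$. By (2.6), $\langle u_\mu,g/\omega_n\rangle=o_p(1)$ as well.

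The block belonging to $g/\omega_n$ and $h$ is $O_p(1)$, and so is its inverse. To see the latter, let $\psi=y\cdot g/\omega_n+z\cdot h$. Then $|z|\le C\|\psi\|_0\le C\|\psi\|$. By lemma 2(b), it follows that

$$\|y\cdot g/\omega_n\|\le\|\psi\|+\|z\cdot h\|=O(1)\|\psi\|.$$

Lemma 2(c) now gives $|y|=O_p(1)\|\psi\|$, uniformly in $\psi$.

*The right sides.* For each basis element $\psi$, the sum $\sum_{k\le n}|\psi(X_k)|^2$ is $O_p(1)$. Hence the right side of (3.4) is $O_p(1)$. For $\psi=u_\nu$ it equals $S_{n\nu}+o_p(1)$, where

$$S_{n\nu}=\sum_{k\le n}\varepsilon_k\overline{u_\nu(X_k)} .$$

It follows that all the coefficients of $R$ in our basis are $O_p(1)$, and that the coefficients $\hat b_\mu$ of the $u_\mu$ satisfy

$$\sum_{\mu\in\Lambda_0}\hat b_\mu J_{\mu\nu}=S_{n\nu}+o_p(1). \tag{3.6}$$

*The constant term.* By the central limit theorem, jointly with $W=(W_\mu)$,

$$S_{n\nu}\to\int_0^1\overline{W_\nu t^{-\nu}}\,d\mathcal B(t)\quad\text{in law}, \tag{3.7}$$

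where $\mathcal B$ is a Brownian motion with covariance $V$, independent of $W$.

Let $\phi$ be the component of the function $1$ orthogonal in $L^2(0,1)$ to all $t^{-\mu}$, $\mu\in\Lambda$. It is real, and it is a linear combination of the functions $W_\nu t^{-\nu}$, $\nu\in\Lambda_0$. Taking the corresponding combination of the equations (3.6) eliminates every $\hat b_\mu$ except $\hat b_0$. We find that

$$\hat b_0\to\int_0^1\phi\,d\mathcal B\Big/\int_0^1\phi^2\,dt\quad\text{in law}.$$

The random factors $W_\mu$ have disappeared.

The denominator is a ratio of Gram determinants, familiar from the proof of Müntz's theorem [15]. Cauchy's determinant formula gives

$$\int_0^1\phi^2\,dt=\frac{\det\bigl[(1-\mu-\bar\nu)^{-1}\bigr]_{\mu,\nu\in\Lambda_0}}{\det\bigl[(1-\mu-\bar\nu)^{-1}\bigr]_{\mu,\nu\in\Lambda}}=\prod_{\mu\in\Lambda}\frac{|\mu|^2}{|1-\mu|^2}=e. \tag{3.8}$$

Thus $\hat b_0\to N(0,V/e)$ in law.

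*The root.* We have $\hat P_n(0)=\hat b_0/\sqrt n$. The polynomials $u_\mu$ and $g/\omega_n$ tend to $0$, and $\nabla h(0)=0$. Therefore $\hat P_n'(0)\to H$ in probability, while all coefficients of $\hat P_n$ are $O_p(1)$. So $\hat P_n'\to H$ in probability, uniformly on the ball of radius $1/\log n$.

With probability tending to $1$, the map $x\mapsto x-H^{-1}\hat P_n(x)$ is then a contraction of this ball into itself. Its fixed point is the only zero of $\hat P_n$ in the ball, and is $O_p(n^{-1/2})$. By (2.2) it is the zero nearest to $X_{n+1}$. Hence

$$\sqrt n\,\hat\theta_n=-H^{-1}\hat b_0+o_p(1), \tag{3.9}$$

which proves (3.3) for fixed $p$.

*The degree.* Raising $p$ alters each suitably normalized $f_\mu$ only by terms of degree above the old $p$. These are square summable along the path. Thus $J$ is unchanged and $S_{n\nu}$ changes by $o_p(1)$. By (3.6) and (3.9), the estimates for two admissible degrees differ by $o_p(n^{-1/2})$.

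It remains to show that $p_n$ eventually lies in a fixed finite set of admissible degrees. It is eventually at most $1/\gamma+2$, by (2.2). If $a\ge1/2$, every degree is admissible. If $a<1/2$, take an eigenvalue $\lambda$ with real part $a$. Then

$$|f_\lambda(X_n)-f_\lambda(X_{\lfloor n/2\rfloor})|\sim|W_\lambda|\,|1-2^\lambda|\,n^{-a}.$$

Together with (2.2), this shows that the quotient in (3.2) tends to $1/a$. So $p_n$ is eventually admissible. ∎

The customary least squares standard errors are also valid. For fixed admissible $p$, let $v_n(x)=\sup_\psi|\psi(x)|^2/\|\psi\|^2$ be the usual variance factor of the fitted value at $x$. At $x=\hat\theta_n$, every basis element other than $u_0$ is $o_p(n^{-1/2})$. Hence $nv_n(\hat\theta_n)\to(J^{-1})_{00}=1/e$ in probability. Moreover, $\hat P_n'(\hat\theta_n)$ and $n^{-1}\sum Y_kY_k^T$ are consistent for $H$ and $V$. Confidence regions can thus be formed without deciding between the two cases of the introduction.

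## 4. A bound for all estimates

We next show that the factor $1/e$ belongs to the experiment, whatever method of estimation is used. For this we need a likelihood, and we assume:

(V) Near $\theta$, $M$ is continuously differentiable and $Y(x)$ has density $\exp\{\tau(x)\cdot y-K(\tau(x))\}$ with respect to a fixed measure. Here $\tau$ is continuous, and $\tau(\theta)$ is interior to the natural parameter space.

Normal, quantal and Poisson responses are included.

Let $\chi$ be an infinitely differentiable function which equals $1$ near $\theta$ and has small support. Let $b=(b_\mu)_{\mu\in\Lambda_0}$ be vectors with $b_{\bar\mu}=\bar b_\mu$. Consider the model, in the same exponential family, whose regression function is

$$M_{n,b}=M+\Delta_n,\qquad\Delta_n=\chi\sum_{\mu\in\Lambda_0}b_\mu\,n^{\mu-1/2}f_\mu . \tag{4.1}$$

Outside the support of $\chi$ the responses are unchanged. Because the exponents are slow, $\Delta_n$ and all its derivatives tend uniformly to $0$. For large $n$, the function $M_{n,b}$ has a single root near $\theta$, namely

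$$\theta_{n,b}=\theta-n^{-1/2}H^{-1}b_0+o(n^{-1/2}). \tag{4.2}$$

By a *loss* we mean a bounded, uniformly continuous function $w\ge0$ whose sublevel sets are convex and symmetric. Truncated squared error is an example.

**Theorem 2.** *Assume (I)–(V). For every loss $w$, and all estimates $T_n$ based on the first $n$ steps of (1.1),*

$$\sup_F\ \liminf_{n\to\infty}\ \max_{b\in F}\ E_{n,b}\,w\bigl(\sqrt n(T_n-\theta_{n,b})\bigr)\ \ge\ E\,w(\xi), \tag{4.3}$$

*where $F$ ranges over finite sets and $\xi$ has the normal law in (3.3). Equality holds for $T_n=\hat\theta_n$.*

*Proof.* Let $\kappa_k$ be the change which (4.1) produces in the natural parameter at $X_k$. The rule (1.1) is the same in both models. The logarithm of the likelihood ratio is therefore

$$\sum_{k\le n}\Bigl\{\kappa_k\cdot\varepsilon_k-\tfrac12\kappa_k^TV(X_k)\kappa_k+O(|\kappa_k|^3)\Bigr\}. \tag{4.4}$$

On the support of $\chi$ we have $\kappa_k=[V(X_k)^{-1}+o(1)]\Delta_n(X_k)$, uniformly in $k$. The sum $\sum_{k\le n}|\Delta_n(X_k)|^2$ is bounded, its terms tend uniformly to $0$, and $V(X_k)\to V$. Thus (4.4) equals

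$$\sum_{k\le n}\Delta_n(X_k)^TV^{-1}\varepsilon_k-\frac12\sum_{k\le n}\Delta_n(X_k)^TV^{-1}\Delta_n(X_k)+o_p(1).$$

By (3.5) and (3.7), this converges in law, jointly for finitely many $b$, to

$$\int_0^1m_b^TV^{-1}d\mathcal B-\frac12\int_0^1m_b^TV^{-1}m_b\,dt,\qquad m_b(t)=\sum_{\mu\in\Lambda_0}b_\mu W_\mu t^{-\mu}. \tag{4.5}$$

This is the log likelihood ratio of an experiment in which one first observes $W$, whose law does not involve $b$, and then observes $m_b(t)\,dt+d\mathcal B(t)$. Given $W$, it is a normal linear model with nonsingular information matrix. Our family is therefore locally asymptotically mixed normal.

We apply the minimax theorem for such families [16], [17]. It states that, for estimating a linear function of $b$, the local asymptotic minimax risk is at least the risk of the least squares estimate in the limit experiment. By the calculation leading to (3.8), the least squares estimate of $b_0$ has law $N(b_0,V/e)$, whatever the value of $W$. In view of (4.2), this gives (4.3).

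The limiting likelihood ratios have mean $1$, so the alternatives are contiguous. By (3.6), (3.9) and Le Cam's third lemma, $\sqrt n(\hat\theta_n-\theta_{n,b})$ has the limit (3.3) under every $b$. This proves the last assertion. ∎

The amount of smoothness required in (II) cannot be substantially reduced. Assume (I)–(V) with $a<1/2$, and let $1<s'<1/(2a)$. With $\theta=0$, put $\delta_n=n^{-a}/\log n$ and take instead

$$\Delta_n(x)=\delta_n^{s'}\chi(x/\delta_n)\,v,$$

where $v\ne0$ is a fixed vector. These perturbations are bounded in the Hölder norm of order $s'$. They move the root by an amount of order $\delta_n^{s'}$, which is much larger than $n^{-1/2}$.

By lemma 2(a), however, $\liminf k^a|X_k|>0$. Only a bounded number of the levels $X_1,\dots,X_n$ can therefore lie in the support of $\Delta_n$. Hence (4.4) tends to $0$, and so does the total variation distance between the two models. No estimate can have error $O_p(n^{-1/2})$ uniformly over a Hölder ball of order $s'$ about $M$.

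## 5. Exceptional slopes

When (IV) fails, the basis used above may degenerate. The rate $n^{-1/2}$ can still be reached by extrapolating from a few levels. We use a penalized form of reduced rank extrapolation, as in [18], applied at geometrically spaced times.

Let $p$ be admissible, $N=\dim\mathcal P$ and $m=\lfloor n/4^N\rfloor$. Put $z_j=X_{2^jm}$ for $0\le j\le2N$. Let $\hat q_0,\dots,\hat q_N$ minimize

$$\sum_{j=0}^{N-1}\Bigl|\sum_{i=0}^Nq_i(z_{i+j+1}-z_{i+j})\Bigr|^2+\frac1n\sum_{i=0}^Nq_i^2 \tag{5.1}$$

subject to $\sum q_i=1$, and put $\tilde\theta_n=\sum\hat q_iz_i$.

**Theorem 3.** *Under (I)–(III), for any admissible $p$, $\tilde\theta_n-\theta=O_p(n^{-1/2})$.*

*Proof.* Formulas (2.4) and (2.5) did not use (IV). Let $\Phi$ be the vector of the monomials in $\mathcal P$, and write $L\Phi=A\Phi$ and $T=2^{-A}$. We have $\prod_{k=m}^{2m-1}(I-A/k)=T+O(1/m)$, and the partial products are bounded. Iterating (2.4) therefore gives

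$$\Phi(X_{2m})=T\Phi(X_m)+O_p(m^{-1/2}).$$

If $C$ selects the linear monomials and $y=\Phi(X_m)$, it follows that

$$z_j=CT^jy+O_p(n^{-1/2}),\qquad0\le j\le2N. \tag{5.2}$$

All eigenvalues of $T$ have modulus less than $1$. Its characteristic polynomial can thus be normalized to take the value $1$ at $1$. By the Cayley-Hamilton theorem, the coefficients of this polynomial make (5.1) of order $O_p(1/n)$.

The minimum of (5.1) is no larger. Hence $\hat q_i=O_p(1)$ and, writing $\hat q(T)=\sum\hat q_iT^i$,

$$CT^j(T-I)\hat q(T)y=O_p(n^{-1/2}),\qquad0\le j<N.$$

But $(T-I)^{-1}$ is a fixed polynomial in $T$ of degree less than $N$. Therefore $C\hat q(T)y=O_p(n^{-1/2})$, and (5.2) completes the proof. ∎

We have not determined the best constant in these exceptional cases.

## 6. The linear approximation and the choice of $c$

Let $d=1$. As an illustration take the bio-assay problem, in which $\theta$ is the dose giving response probability $\alpha$. Suppose the response curve is a distribution function which is infinitely differentiable near $\theta$, with slope $\beta>0$ there. Then (I)–(V) hold for every $c>0$. The best asymptotic normal variance, in the sense of theorem 2, is

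$$\frac{\alpha(1-\alpha)}{\beta^2}\prod_{1\le j<1/(2c\beta)}\left(\frac{1-jc\beta}{jc\beta}\right)^2 . \tag{6.1}$$

This is continuous in $c$. A new factor enters each time $c\beta$ falls below one of the values $1/2,1/4,1/6,\dots$. The reason is visible in (4.5). The levels approach $\theta$ from one side along a curve proportional to $k^{-a}$, so that the root must be found by extrapolation. The $j$th derivative of $M$ becomes a nuisance parameter as soon as $\sum_{k\le n}k^{-2ja}$ grows like a power of $n$.

Suppose that the slope has been overestimated by an integer factor $m\ge2$, so that $a=1/m$. The standard error is then multiplied by

$$e^{-1/2}=\binom{m-1}{\lfloor(m-1)/2\rfloor},$$

whereas the linear model gives the factor $m-1$. Table I compares the two.

**TABLE I**

Factor by which the standard error is increased

| $m=1/(c\beta)$ | 2 | 3 | 4 | 5 | 6 | 8 | 10 |
|---|---|---|---|---|---|---|---|
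| Linear model | 1 | 2 | 3 | 4 | 5 | 7 | 9 |
| Unknown smooth $M$ | 1 | 2 | 3 | 6 | 10 | 35 | 126 |
| Least admissible degree | 1 | 1 | 2 | 2 | 3 | 4 | 5 |

For $a>1/4$ the degree $1$ is admissible, and the fitted straight line is optimal. For $a<1/4$ it does not in general even attain the right order.

To see this, write $M(x)=\beta x+qx^2+o(x^2)$. By lemma 2(a), $k^aX_k\to Z\ne0$. Use (3.4) with $P(x)=\beta x$ and the basis $n^{-1/2}$, $n^{a-1/2}x$. Now $r_k=(qZ^2+o(1))k^{-2a}$. After division by $n^{1/2-2a}$, the two right sides tend in probability to $qZ^2/(1-2a)$ and $qZ^3/(1-3a)$. Solving the two equations, we find that the root $\theta_n^*$ of the fitted line satisfies

$$n^{2a}(\theta_n^*-\theta)\to\frac q\beta\,\frac{1-a}{(1-2a)(1-3a)}\,Z^2\quad\text{in probability}. \tag{6.2}$$

Any curvature at the root thus leaves an error of exact order $n^{-2a}$.

For the choice of $c$, our results say that an overestimate of the slope by a factor of at most two costs nothing in the limit, provided that the responses are afterwards analyzed by least squares. The same is true of any underestimate. Beyond the factor two the loss remains finite, but it grows exponentially: a Riemann sum in (1.2) gives $a\log e\to-\log4$ as $a\to0$. In several dimensions, under (IV), a single slow eigenvalue imposes the same factor $1/e$ on every coordinate.

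Some of the terms neglected in section 3 decrease only like a power of $1/\log n$. How large $n$ must be before (6.1) is accurate remains to be investigated.
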